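# Hybrid Algorithms for Common Best Proximity Points on Weakly σ-Compact Subsets of Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a shrinking projection algorithm with backtracking for finitely many best proximally nonexpansive, proximally closed mappings between two weakly σ-compact subsets of a real Hilbert space. It converges strongly to a common best proximity point whenever one exists. For weakly closed sets, countably many mappings are allowed. Convexity, the P-property and the inclusion $T(U_0)\subset V_0$ are not required. The hypothesis on the domain is sharp: a separable closed set is weakly σ-compact if and only if each of its nonempty relatively weakly closed subsets admits a deterministic method, based on evaluations, that finds a fixed point in the limit for every nonexpansive nonself mapping having one.

*2020 Mathematics Subject Classification.* Primary 47J26, 41A29; Secondary 47H09, 54H05

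*Keywords.* hybrid algorithm, common best proximity point, nonconvex set, weak σ-compactness

## 1. Introduction

A mapping between disjoint sets has no fixed point, and one looks instead for a point that it moves as little as possible. Let $U$ and $V$ be nonempty subsets of a real Hilbert space $H$, and let $T:U\to V$. The displacement $\|x-Tx\|$ is never smaller than $d(U,V):=\inf\{\|z-w\|:z\in U,\ w\in V\}$. The elements of
$$Best_U(T):=\{x\in U:\|x-Tx\|=d(U,V)\}$$
are called *best proximity points* of $T$. They are global minimizers of the displacement.

Hybrid algorithms for this problem descend from the CQ method of Nakajo and Takahashi [11] and the shrinking projection method of Takahashi, Takeuchi and Kubota [15]. Jacob *et al.* [9] adapted the hybrid approach to nonself nonexpansive mappings. Suparatulatorn and Suantai [14] passed to best proximally nonexpansive mappings, and Bunlue and Suantai [8] considered common best proximity points. In 2019, Puangpee and Suantai stated the following result (see Section 2 for the terminology, and also Remark 3.3).

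**Theorem 1.1.** *([13, Theorems 3.1 and 3.2]) Let $U,V\subset H$ be closed and convex. Let $S,T:U\to V$ be best proximally nonexpansive, have the proximal property and map $U_0$ into $V_0$. If $\Omega:=Best_U(S)\cap Best_U(T)\ne\emptyset$, then, under conditions on two parameter sequences, the hybrid schemes of [13] converge strongly to $P_\Omega x_0$.*

Two other developments are close to our subject. Bauschke, Chen and Wang [3] showed that, for a quasi-nonexpansive mapping of $H$, shrinking projections need only a norm closedness condition in place of demiclosedness. Recently, Behera and Nahak [5] gave a shrinking projection scheme for $\phi$-best proximity points in uniformly convex and uniformly smooth Banach spaces.

To our knowledge, the existing hybrid theorems for best proximity points all rest on convexity. For a convex pair in $H$, there is only one vector $w-z$ that realizes $d(U,V)$, and a translation reduces the problem to a fixed point problem. Abkar and Gabeleh [1] make a similar reduction under the P-property and the inclusion $T(U_0)\subset V_0$. These reductions are unavailable for general pairs.

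The aim of this paper is to determine how far convexity can be relaxed. We prove the following, where in the first two items the mappings are best proximally nonexpansive and proximally closed, and have a common best proximity point.

1. A hybrid algorithm converges strongly for finite families when $U$ and $V$ are weakly σ-compact, and for countable families when they are weakly closed. For closed convex sets it recovers the limit $P_\Omega x_0$ (Theorem 3.1).
2. If $U$ is closed and convex, then $V$ may be arbitrary (Theorem 3.2). This is a short adaptation of [3, 15].
3. A separable closed set that is not weakly σ-compact has a relatively weakly closed subset on which no deterministic method always converges to a fixed point. This holds even for weak convergence and firmly nonexpansive mappings (Theorem 3.4).
4. In infinite dimensions, "weakly closed" in the first item cannot be replaced by "closed" for either set, even under all the assumptions that Theorem 1.1 places on the mappings (Theorem 3.5).

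Some of the ideas come from outside fixed point theory. A related dividing line is known for choosing a point from a closed set, given information about its complement. Brattka, de Brecht and Pauly [6] showed that this can be done in the limit on computable σ-compact metric spaces. On a Polish space that is not σ-compact, the problem is, up to an oracle, as hard as on Baire space [7, Theorem 7.46]. Neumann [12] relates choice problems to nonexpansive mappings on convex sets. Our backtracking rule is a geometric form of the search with finitely many revisions used in that area, and Lemma 2.7 is a diagonal argument of a type familiar there. The first two steps in the proof of Theorem 3.4 follow the proof of Hurewicz's theorem [10, Theorems 7.10 and 21.18], with an added separation requirement.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, $B(x,r)$ for a closed ball, and $\mathbb N=\{1,2,\dots\}$. Unless stated otherwise, "closed" refers to the norm.

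The following facts can be found in [4]. Weak compactness is equivalent to weak sequential compactness, and a nonempty weakly compact set contains a point nearest to any given point. If $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$, then $x_n\to x$ (the *Kadec–Klee property*). The metric projection onto a nonempty closed convex set $C$ satisfies
$$\langle z-P_Cx,\ P_Cx-x\rangle\ge0\qquad(z\in C),\tag{1}$$
$$\|P_Cx-P_Cy\|^2+\|(x-P_Cx)-(y-P_Cy)\|^2\le\|x-y\|^2.\tag{2}$$
A mapping $T$ that satisfies (2) in place of $P_C$ is *firmly nonexpansive*. Equivalently, $2T-\mathrm{Id}$ is nonexpansive.

For nonempty $U,V\subset H$, put
$$\delta:=d(U,V),\qquad G:=\{(z,w)\in U\times V:\|z-w\|=\delta\}.$$
The two coordinate projections of $G$ are denoted by $U_0$ and $V_0$. The *P-property* means that $\|z-z'\|=\|w-w'\|$ for all $(z,w),(z',w')\in G$.

**Definition 2.1.** ([14]) Let $E\subset U$. A mapping $T:U\to V$ is *$E$-nonexpansive* if $\|Tx-Tq\|\le\|x-q\|$ for all $x\in U$ and $q\in E$. It is *best proximally nonexpansive* if this holds with $E=Best_U(T)\neq\emptyset$.

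**Definition 2.2.** A mapping $T:U\to V$ has the *proximal property* [2] if $x\in Best_U(T)$ whenever $x_n,x\in U$, $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to\delta$. We call $T$ *proximally closed* if this is required only when $x_n\to x$.

Proximal closedness is the analogue of the condition in [3]. It follows from the proximal property, and also from continuity.

**Definition 2.3.** A set is *weakly σ-compact* if it is the union of an increasing sequence of weakly compact sets. Such a sequence is called an *exhaustion*.

Every countable union of weakly closed sets is weakly σ-compact. If $U$ and $V$ are weakly σ-compact, then so is $G$, because it is the intersection of $U\times V$ with the weakly closed set $\{(z,w):\|z-w\|\le\delta\}$. If $U$ and $V$ are weakly closed, $x_0\in H$ and $0<r_m\uparrow\infty$, then
$$G^m=\{(z,w)\in G:\|z-x_0\|\le r_m\}$$
is an exhaustion of $G$, which we call *radial*.

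**Definition 2.4.** A *method* for $(U,V)$ is any rule that assigns to each finite list of vectors in $H$ a pair $(u,x)\in U\times H$. Applied to $T:U\to V$, it produces $(u_n,x_n)$ from the list $(Tu_1,\dots,Tu_{n-1})$. We call $u_n$ the *query* and $x_n$ the *output*. The pair $(U,V)$ is *solvable* if there is one method whose outputs converge strongly to a point of $Best_U(T)$ for every proximally closed, best proximally nonexpansive $T:U\to V$.

Thus a method is deterministic and learns about $T$ only through its values. It may use complete knowledge of $U$ and $V$, unlimited memory and arbitrary auxiliary computations. Schemes with finitely many evaluations per step are included, by repeating outputs.

We now prove three lemmas. For $G'\subset G$ and $x,y\in H$, define
$$\Gamma(G';x,y):=\{z:\ \text{there is } w \text{ with }(z,w)\in G'\text{ and }\|y-w\|\le\|x-z\|\}.$$

**Lemma 2.5.** *If $G'\subset G$ is weakly compact, then so is $\Gamma(G';x,y)$.*

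*Proof.* Take points $z_j$ in this set, with corresponding points $w_j$. After passing to a subsequence, $(z_j,w_j)\rightharpoonup(z,w)\in G'$. The vectors $v_j=w_j-z_j$ and their weak limit $v=w-z$ all have norm $\delta$, so $v_j\to v$. The inequality $\|y-v_j-z_j\|\le\|x-z_j\|$ is equivalent to
$$\|y-v_j\|^2-\|x\|^2\le2\langle y-v_j-x,\ z_j\rangle .$$
Since $v_j\to v$ and $z_j\rightharpoonup z$, we may pass to the limit. This gives $\|y-w\|\le\|x-z\|$. □

Nearest points of decreasing nonconvex sets need not converge (Example 4.1). To obtain convergence, we impose relaxed forms of the half-spaces of the CQ method and withdraw them when they become infeasible. Fix $x_0\in H$ and positive numbers $\eta_k\to0$. For $a\in H$ and $\eta>0$, consider the closed convex set
$$Q(a,\eta):=\{z:\ \langle z-a,a-x_0\rangle\ge-\eta,\ \ \|z-x_0\|^2\le\|a-x_0\|^2+\eta\}.$$
Every $z\in Q(a,\eta)$ satisfies
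$$\|z-a\|^2=\|z-x_0\|^2-\|a-x_0\|^2-2\langle z-a,a-x_0\rangle\le3\eta.\tag{3}$$

**Rule (B).** Start with an empty list and $k_0=0$. At step $n\ge1$ we are given a nonempty weakly compact set $A_n$ and hold a list $Q_1,\dots,Q_{k_{n-1}}$.

- Let $k_n$ be the largest $k\in\{1,\dots,k_{n-1}+1\}$ such that $A_n\cap\bigcap_{l<k}Q_l\ne\emptyset$.
- Let $x_n$ be any point of $A_n\cap\bigcap_{l<k_n}Q_l$ nearest to $x_0$.
- Keep $Q_1,\dots,Q_{k_n-1}$, discard the other entries, and append $Q_{k_n}:=Q(x_n,\eta_{k_n})$.

**Lemma 2.6.** *Suppose that $A_{n+1}\subset A_n$ for all large $n$. Then the sequence given by Rule (B) converges strongly to a point $p$ that lies in $A_n$ for all large $n$. Moreover, $\|p-x_0\|^2\le d(x_0,A_j)^2+\eta_1$ for some $j$.*

*Proof.* We first show that $k_n\to\infty$. Suppose that $k:=\liminf k_n$ is finite. Choose $N$ such that $k_n\ge k$ and $A_{n+1}\subset A_n$ for $n\ge N$. From step $N$ on, the first $k-1$ entries do not change. Let $R$ be their intersection, with $R=H$ if $k=1$.

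Let $n_1<n_2<\cdots$ be all the steps $n\geq N$ with $k_n=k$, and put $c_j=x_{n_j}$. Then $c_j$ is a point of $A_{n_j}\cap R$ nearest to $x_0$. At the start of step $n_{j+1}$, the $k$-th entry is still $Q(c_j,\eta_k)$. By the maximality of $k_{n_{j+1}}$, this entry misses $A_{n_{j+1}}\cap R$. Hence
$$c_l\notin Q(c_j,\eta_k)\qquad(l>j).\tag{4}$$
A subsequence of $\{c_j\}$ converges weakly to a point $z$ that lies in every $A_{n_j}\cap R$. Therefore $\|c_j-x_0\|\le\|z-x_0\|$ for all $j$, and the subsequence converges strongly by the Kadec–Klee property. Any two sufficiently late terms of it violate (4). Thus $k_n\to\infty$.

It follows that, for each $k$, the $k$-th entry is eventually constant and contains all later iterates. By (3), its diameter is at most $2\sqrt{3\eta_k}$. So $\{x_n\}$ is a Cauchy sequence, and its limit $p$ lies in $A_n$ for all large $n$. Finally, let $j$ be the last step with $k_j=1$. Then $p\in Q(x_j,\eta_1)$ and $\|x_j-x_0\|=d(x_0,A_j)$, which gives the estimate. □

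The last lemma serves for the negative results. A *word* is a finite (possibly empty) or infinite sequence of positive integers. We write $|\alpha|$ for its length, $\alpha|k$ for its prefix of length $k$, and $\alpha\wedge\beta$ for the longest common prefix of two words.

A *fork* is the set $L$ of all finite prefixes of two words $\gamma^1,\gamma^2$, where $\gamma^i$ begins with the letter $i$. Those $\gamma^i$ that are infinite are the *branches* of $L$. An infinite word $\alpha$ that is not a branch has a shortest prefix outside $L$, which we denote by $\tau_L(\alpha)$.

**Lemma 2.7.** *Suppose we are given a point $a_\alpha\in U$ for each infinite word $\alpha$, a map $\pi$ from $U$ to the infinite words, and a mapping $T_L:U\to V$ for each fork $L$, such that:*

- *(F1) $T_Lu=T_{L'}u$ whenever $\tau_L(\pi u)$ and $\tau_{L'}(\pi u)$ are defined and equal;*
- *(F2) $Best_U(T_L)=\{a_\gamma:\gamma\text{ is a branch of }L\}$;*
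- *(F3) there are disjoint weakly open sets $W_1,W_2\subset H$ such that $a_\alpha\in W_i$ whenever $\alpha$ begins with $i\in\{1,2\}$.*

*Then for every method there is a fork $L$ such that $Best_U(T_L)\ne\emptyset$ and the outputs for $T_L$ do not converge weakly to a point of $Best_U(T_L)$.*

*Proof.* We construct finite forks $L_1\subset L_2\subset\cdots$, starting from $\gamma^1=(1)$ and $\gamma^2=(2)$. At step $n$, the method produces $(u_n,x_n)$ from the earlier answers. Answer with $T_{L_n}u_n$ and put $\tau_n=\tau_{L_n}(\pi u_n)$. Choose a letter larger than every letter in $\tau_1,\dots,\tau_n$. Append it to $\gamma^2$ if $x_n\in W_1$, and to $\gamma^1$ otherwise. This defines $L_{n+1}$.

The fork $L=\bigcup L_n$ has at least one branch, so $Best_U(T_L)\neq\emptyset$. Each word of $L\setminus L_n$ ends in a letter that does not occur in $\tau_n$. Hence $\tau_n\notin L$, and $\tau_L(\pi u_n)=\tau_n$. By (F1), the run just constructed is the run of the method on $T_L$.

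Suppose that $x_n\rightharpoonup a_{\gamma^i}$ for a branch $\gamma^i$ of $L$. Then $x_n\in W_i$ for all large $n$. So only finitely many letters were appended to $\gamma^i$, a contradiction. □

## 3. Main Results

Throughout this section, $I$ is a nonempty finite or countable set, and $i(\cdot):\mathbb N\to I$ takes every value infinitely often. For mappings $T_i:U\to V$, we put $\Omega:=\bigcap_{i\in I}Best_U(T_i)$.

We begin with the convergence theorem. For best proximally nonexpansive mappings with $\Omega\ne\emptyset$, one may take $E=\Omega$ in it.

**Theorem 3.1.** *Let $U$ and $V$ be nonempty subsets of a real Hilbert space such that $G$ has an exhaustion $\{G^m\}$, as is the case when $U$ and $V$ are weakly σ-compact. Let $T_i:U\to V$, $i\in I$, be proximally closed and $E$-nonexpansive, where $\emptyset\ne E\subset\Omega$. Let $x_0\in H$ and $0<\eta_k\to0$. Assume one of the following:*

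- *(H1) $I$ is finite;*
- *(H2) $U$ and $V$ are weakly closed and the exhaustion is radial.*

*Put $C_1^m=\{z:(z,w)\in G^m\text{ for some }w\}$ and, for $n\ge1$,*
$$\begin{cases}m_n=\min\{m:C_n^m\ne\emptyset\},\qquad A_n=C_n^{m_n},\\ x_n\in A_n\text{ is chosen by Rule (B)},\\ C_{n+1}^m=C_n^m\cap\Gamma(G^m;x_n,T_{i(n)}x_n),\qquad m\in\mathbb N.\end{cases}\tag{5}$$
*Then $\{x_n\}$ is well defined and converges strongly to a point $p\in\Omega$. Under (H2),*
$$\|p-x_0\|^2\le d(x_0,E)^2+\eta_1.\tag{6}$$
*If (H2) holds, $U$ and $V$ are convex and $E=\Omega$, then $p$ is the unique point $P_\Omega x_0$ of $\Omega$ nearest to $x_0$.*

*Proof.* Fix $q\in E$. Under either hypothesis there is $m^*$ such that $(q,T_iq)\in G^{m^*}$ for all $i\in I$. Taking $w=T_iq$ shows that $q\in\Gamma(G^{m^*};x,T_ix)$ for all $x\in U$ and $i\in I$. By induction, $q\in C_n^{m^*}$ for all $n$. By Lemma 2.5, each $C_n^m$ is a weakly compact subset of $U$. So (5) is well defined and $m_n\le m^*$.

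Since $C_{n+1}^m\subset C_n^m$, the sequence $\{m_n\}$ is nondecreasing, and hence eventually constant. Lemma 2.6 gives $x_n\to p$, with $p\in A_n\subset U$ for all large $n$.

Next, we show that $p\in\Omega$. For large $n$, the relation $p\in A_{n+1}$ provides a point $w_n$ with $\|w_n-p\|=\delta$ and $\|T_{i(n)}x_n-w_n\|\le\|x_n-p\|$. Therefore
$$\delta\le\|x_n-T_{i(n)}x_n\|\le\|x_n-p\|+\|p-w_n\|+\|w_n-T_{i(n)}x_n\|\le\delta+2\|x_n-p\|.$$
Fix $i\in I$ and let $n\to\infty$ through the steps with $i(n)=i$. Proximal closedness gives $p\in Best_U(T_i)$. Thus $p\in\Omega$.

Now assume (H2), and put
$$C_n=U_0\cap\bigcap_{1\le j<n}\Gamma(G;x_j,T_{i(j)}x_j).$$
Then $E\subset C_n$ and $A_n=C_n\cap B(x_0,r_{m_n})\ne\emptyset$. Hence $d(x_0,A_n)=d(x_0,C_n)\le d(x_0,E)$, and (6) follows from Lemma 2.6.

Finally, suppose also that $U$ and $V$ are convex and $E=\Omega$. The convex set $V-U$ has exactly one element $v$ of minimal norm $\delta$. So $U_0=U\cap(V-v)$ and
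$$\Gamma(G;x,y)=\{z\in U_0:\|y-v-z\|\le\|x-z\|\}.$$
Consequently, every $C_n$ is closed and convex.

We claim that $x_n=P_{C_n}x_0$. Assume this for all earlier steps, and let $b=P_{C_n}x_0$, which lies in $A_n$. Each entry of the current list has the form $Q(x_j,\eta)$ with $j<n$, and $\langle b-x_j,x_j-x_0\rangle\ge0$ by (1). If this entry meets $A_n$, then also $\|b-x_0\|^2\le\|x_j-x_0\|^2+\eta$. Thus $b$ lies in every entry that meets $A_n$, and Rule (B) selects $x_n=b$.

By (1), we now have $\langle q-x_n,x_n-x_0\rangle\ge0$ for all $q\in\Omega$. In the limit,
$$\|q-x_0\|^2\ge\|p-x_0\|^2+\|q-p\|^2\qquad(q\in\Omega),\tag{7}$$
so $p=P_\Omega x_0$. □

When $U$ is closed and convex, no condition on $V$ is needed. The next scheme is that of [3, 15] applied to the mappings $P_UT_i$. It uses neither $V$, $U_0$ nor $\delta$.

**Theorem 3.2.** *Let $U\subset H$ be nonempty, closed and convex, and let $V\subset H$ be any nonempty set. Let $T_i:U\to V$, $i\in I$, be proximally closed and best proximally nonexpansive, with $\Omega\ne\emptyset$. For $x_0\in H$ and $C_1=U$, define*
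$$\begin{cases}x_n=P_{C_n}x_0,\qquad y_n=P_UT_{i(n)}x_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad n\ge1.\end{cases}\tag{8}$$
*Then $x_n\to P_\Omega x_0$.*

*Proof.* Let $q\in\Omega$. Since $\|T_iq-q\|=\delta\le d(T_iq,U)$, we have $P_UT_iq=q$. By (2),
$$\|y_n-q\|^2+\|(T_{i(n)}x_n-y_n)-(T_{i(n)}q-q)\|^2\le\|x_n-q\|^2.\tag{9}$$
Hence the closed convex sets $C_n$ contain $\Omega$, and $\{\|x_n-x_0\|\}$ is nondecreasing and bounded. For $n>j$, (1) gives
$$\|x_n-x_j\|^2\le\|x_n-x_0\|^2-\|x_j-x_0\|^2.$$
So $x_n\to p\in\bigcap C_n$. From $\|y_n-p\|\le\|x_n-p\|$ we get $y_n\to p$.

The second term in (9) therefore tends to zero. As $\|T_{i(n)}q-q\|=\delta$ and $x_n-y_n\to0$, it follows that $\|T_{i(n)}x_n-x_n\|\to\delta$. Proximal closedness gives $p\in\Omega$, and (7) follows as before. □

**Remark 3.3.** Each of these theorems yields the limit $P_\Omega x_0$ under the hypotheses of Theorem 1.1, by a different scheme. The schemes of [13] use sets of the form $\{u\in U_0:\|y-u\|\le\|x-u\|+\delta\}$. These are treated there as convex, but they need not be. For $U=\mathbb R\times\{0\}$, $V=\mathbb R\times\{1\}$, $x=(0,0)$ and $y=(\frac12,1)$, the set is $\{(t,0):t\le-\frac14\text{ or }t\ge\frac1{12}\}$. Our proofs do not depend on Theorem 1.1.

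We turn to the converse of Theorem 3.1.

**Theorem 3.4.** *For a nonempty separable closed set $U\subset H$, the following are equivalent.*

- *(a) $U$ is weakly σ-compact.*
- *(b) The pair $(U',V)$ is solvable for every nonempty relatively weakly closed $U'\subset U$ and every nonempty weakly σ-compact $V\subset H$.*
- *(c) For every nonempty relatively weakly closed $U'\subset U$, there is a method for $(U',H)$ with the following property. Whenever $T:H\to H$ is firmly nonexpansive and has a fixed point in $U'$, the outputs for $T|_{U'}$ converge weakly to a fixed point of $T$ in $U'$.*

*Proof.* A relatively weakly closed subset of a weakly σ-compact set is weakly σ-compact. With a fixed choice of nearest points, (5) is a method, defined arbitrarily on lists for which it breaks down. So (a) implies (b). Taking $V=H$ shows that (b) implies (c). We assume that (a) fails and disprove (c) in three steps.

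*Step 1. There is a nonempty weakly compact, weakly metrizable set $K$ in which both $K\cap U$ and $K\setminus U$ are weakly dense.*

Let $H_0$ be the closed linear span of $U$. Some closed ball $B$ of $H_0$ has the property that $X=U\cap B$ is not weakly σ-compact. In Steps 1 and 2, subsets of $B$ carry the weak topology. This topology is compact and metrizable, and we fix a metric for it.

Let $O$ be the union of all open subsets of $X$ that are contained in a σ-compact subset of $X$. By the Lindelöf property, $O$ is itself contained in a σ-compact set $S\subset X$. Hence $Z=X\setminus O$ is nonempty and closed in $X$. Let $K$ be its closure in $B$. Then $K\cap U=Z$ is dense in $K$.

Suppose that $W$ is open in $B$ and $\emptyset\ne W\cap K\subset U$. The set $W\cap K$ is σ-compact, being open in a compact metric space. So $W\cap X$ is contained in the σ-compact subset $(W\cap K)\cup S$ of $X$. This gives $W\cap X\subset O$, although $W$ meets $Z$. The contradiction shows that $K\setminus U$ is dense in $K$.

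We record two consequences. First, $H_0\setminus U$ is a countable union of closed balls. Hence $K\setminus U=\bigcup_{n\ge0}F_n$ with compact sets $F_0\subset F_1\subset\cdots$, and these are nowhere dense in $K$ because $K\cap U$ is dense.

Second, if $M$ is a finite-dimensional affine subspace, then the closed set $M\cap K$ is nowhere dense in $K$. Otherwise some point of $K\setminus U$ would be the weak limit of a sequence in $M\cap U$. The convergence would be strong, which is impossible because $U$ is norm closed.

*Step 2. Construction of $U'$.*

For finite binary strings $s$, we construct relatively open sets $O_s\subset K$ and points $b_s\in O_s\setminus U$ with the following properties.

- (P1) The closures of $O_{s0}$ and $O_{s1}$ lie in $O_s$ and have diameter at most $2^{-|s|}$.
- (P2) $b_{s0}=b_s$ and $\overline{O_{s1}}\cap F_{|s|}=\emptyset$.
- (P3) The points $b_s$ with $s$ of a given length are affinely independent.
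- (P4) For each nonempty $s$, some closed half-space $H_s$ of $H$ misses $\overline{O_s}$ and contains $\overline{O_t}$ for all $t\ne s$ with $|t|=|s|$.

Start with $O_\emptyset=K$ and any $b_\emptyset\in K\setminus U$. Suppose that level $n$ has been built. For $|s|=n$, put $b_{s0}=b_s$. Then choose the points $b_{s1}\in O_s\setminus(U\cup F_n)$ one at a time, each outside the affine hull of all points chosen before it. Step 1 makes this possible, and (P3) holds at level $n+1$.

By affine independence, there are continuous affine functions $f_t$ on $H$, for $|t|=n+1$, with $f_t(b_t)=1$ and $f_t(b_{t'})=0$ for the other strings $t'$ of that length. Choose an open neighbourhood $O_t$ of $b_t$ in $K$ on which $f_t>\frac23$ and all the other $f_{t'}$ are less than $\frac13$. Take it small enough for (P1) and (P2). Then (P4) holds with $H_t=\{f_t\le\frac12\}$.

Each infinite binary string $\xi$ determines a single point $p_\xi\in\bigcap_n\overline{O_{\xi|n}}$. By (P4), these points are distinct, and they form the compact set
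$$K'=\bigcap_n\bigcup_{|s|=n}\overline{O_s}.$$
If $\xi$ is eventually zero, then $p_\xi$ is one of the points $b_s$, so $p_\xi\notin U$. If $\xi$ has infinitely many ones, then (P2) shows that $p_\xi\notin F_n$ for infinitely many $n$, so $p_\xi\in U$.

Put $U'=U\cap K'$, a relatively weakly closed subset of $U$. Encode a word $\alpha$ as a binary string $c(\alpha)$ by replacing each letter $k$ with $k-1$ zeros followed by a one. Then $\alpha\mapsto a_\alpha:=p_{c(\alpha)}$ is a bijection from the infinite words onto $U'$. By (P4), every nonempty finite word $\tau$ satisfies
$$a_\alpha\notin H_{c(\tau)}\iff\tau\text{ is a prefix of }\alpha.\tag{10}$$

*Step 3. Construction of the mappings.*

Fix numbers $\varepsilon_\tau>0$, indexed by the nonempty finite words, with sum at most one. Let $P_\tau$ be the projection onto $H_{c(\tau)}$. For a fork $L$, let $\partial L$ be the set of finite words outside $L$ whose proper prefixes all lie in $L$. Define
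$$T_Lx=x+\sum_{\tau\in\partial L}\varepsilon_\tau(P_\tau x-x),\qquad x\in H.$$
The series converges absolutely, because each $H_{c(\tau)}$ meets the bounded set $K$. The mapping $2T_L-\mathrm{Id}$ is a countable convex combination of $\mathrm{Id}$ and the nonexpansive mappings $2P_\tau-\mathrm{Id}$. So $T_L$ is firmly nonexpansive.

If $\alpha$ is a branch of $L$, then (10) gives $T_La_\alpha=a_\alpha$. Otherwise only the term $\tau=\tau_L(\alpha)$ is nonzero, and
$$T_La_\alpha=a_\alpha+\varepsilon_\tau(P_\tau a_\alpha-a_\alpha)\ne a_\alpha.$$
Thus (F1) and (F2) hold for the pair $(U',H)$, with $\pi a_\alpha=\alpha$. If $\alpha$ begins with $1$, then $a_\alpha\in\overline{O_1}$, and if it begins with $2$, then $a_\alpha\in\overline{O_0}$. These disjoint weakly compact sets have disjoint weakly open neighbourhoods, so (F3) holds. By Lemma 2.7, (c) fails. □

The next theorem shows that the assumptions of Theorem 1.1 on the mappings do not make up for the loss of weak closedness of either set.

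**Theorem 3.5.** *Every infinite-dimensional real Hilbert space contains pairs $(U,V)$ with $d(U,V)>0$ of each of the following types:*

- *(i) $U$ is closed and bounded, and $V$ is a closed affine subspace;*
- *(ii) $U$ is weakly compact, and $V$ is closed and bounded;*

*for which the following holds. For every method there is a nonexpansive $T:U\to V$ with the proximal property, $T(U_0)\subset V_0$ and $Best_U(T)\ne\emptyset$, such that the outputs do not converge weakly to a point of $Best_U(T)$. In case (ii), $T$ can be taken to be a strict contraction.*

*Proof.* Choose orthonormal vectors $e_\tau$, indexed by the nonempty finite words, and a unit vector $v$ orthogonal to their closed span $H_0$. For each finite or infinite word $\alpha$, put
$$a_\alpha=\sqrt3\sum_{k\in\mathbb N,\ k\le|\alpha|}2^{-k}e_{\alpha|k}.$$
With the convention $4^{-\infty}=0$, we have
$$\langle a_\alpha,a_\beta\rangle=1-4^{-|\alpha\wedge\beta|},\qquad\|a_\alpha-a_\beta\|^2=2\cdot4^{-|\alpha\wedge\beta|}-4^{-|\alpha|}-4^{-|\beta|}.\tag{11}$$
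Let $K$ be the set of all $a_\alpha$, and let $Y$ be the set of those with $\alpha$ infinite.

A vector of $H_0$ lies in $K$ exactly when its $\tau$-th coordinate is $0$ or $\sqrt3\,2^{-|\tau|}$ for every $\tau$, and its support is a chain closed under taking nonempty prefixes. These conditions together are preserved by coordinatewise limits. Hence the bounded set $K$ is weakly compact. The set $Y$ is its intersection with the unit sphere, so $Y$ is closed.

Let $L$ be a fork and $\alpha$ an infinite word. Put $\phi_L\alpha=\alpha$ if $\alpha$ is a branch. Otherwise, obtain $\phi_L\alpha$ by adding one to the letter of $\alpha$ in position $|\tau_L(\alpha)|+1$. The $j$-th letter of $\phi_L\alpha$ is determined by $L$ and $\alpha|j$, so
$$|\phi_L\alpha\wedge\phi_L\beta|\ge|\alpha\wedge\beta|.\tag{12}$$
For a finite word $\alpha$, let $\bar\alpha$ be $\alpha$ followed by infinitely many ones. For infinite $\alpha$, let $\bar\alpha=\alpha$. Put $\pi a_\alpha=\bar\alpha$.

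For (i), take $U=Y$, $V=H_0+v$ and $T_La_\alpha=a_{\phi_L\alpha}+v$. Then $\delta=1$, $U_0=Y$ and $V_0=Y+v$, so $T_L(U_0)\subset V_0$. By (11) and (12), $T_L$ is nonexpansive, and
$$\|a_\alpha-T_La_\alpha\|^2=\delta^2+2\cdot4^{-|\alpha\wedge\phi_L\alpha|}.\tag{13}$$

For (ii), take $U=K$, $V=\frac35Y$ and $T_La_\alpha=\frac35a_{\phi_L\bar\alpha}$. For any $\alpha$ and any infinite $\beta$, (11) gives
$$\|a_\alpha-\tfrac35a_\beta\|^2=\tfrac4{25}+\tfrac65\,4^{-|\alpha\wedge\beta|}-4^{-|\alpha|}\ge\tfrac4{25}+\tfrac15\,4^{-|\alpha\wedge\beta|}.\tag{14}$$
So $\delta=\frac25$, and this value is attained exactly when $\alpha=\beta$. In particular $V_0=V$, and $T_L(U_0)\subset V_0$. If $\alpha\ne\beta$ are any words and $m=|\alpha\wedge\beta|$, then one of them has length greater than $m$. By (11) and (12),
$$\|a_\alpha-a_\beta\|^2\ge\tfrac34\,4^{-m},\qquad\|T_La_\alpha-T_La_\beta\|^2\le\tfrac{18}{25}\,4^{-m}.$$
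Thus $T_L$ has Lipschitz constant at most $\sqrt{24/25}$.

In both cases, (F1) holds by construction and (F2) follows from (13) or (14). For (F3), take the two open half-spaces on which $\langle\cdot,e_{(1)}-e_{(2)}\rangle$ is positive and negative.

It remains to check the proximal property. Suppose that $a_{\alpha_n}\in U$, $a_{\alpha_n}\rightharpoonup u$ and $\|a_{\alpha_n}-T_La_{\alpha_n}\|\to\delta$. By (13) or (14), $\ell_n:=|\alpha_n\wedge\phi_L\bar\alpha_n|\to\infty$. Either $\bar\alpha_n$ is a branch or $\ell_n\le|\tau_L(\bar\alpha_n)|$. In both cases, all prefixes of $\alpha_n$ of length less than $\ell_n$ lie in $L$. Along a subsequence, therefore, $|\alpha_n\wedge\gamma^i|\to\infty$ for a fixed $i$. Then $\gamma^i$ is a branch, and the subsequence converges to $a_{\gamma^i}$ by (11). Hence $u\in Best_U(T_L)$. Lemma 2.7 completes the proof. □

Theorems 3.1, 3.2 and 3.5 together settle all nine combinations of three standard hypotheses.

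**Corollary 3.6.** *In an infinite-dimensional real Hilbert space, the following table records whether every pair of nonempty sets of the given types is solvable.*

| | $V$ closed and convex | $V$ weakly closed | $V$ closed |
|---|---|---|---|
| $U$ closed and convex | yes | yes | yes |
| $U$ weakly closed | yes | yes | no |
| $U$ closed | no | no | no |

## 4. Examples

The first example is computed exactly. It shows that backtracking cannot simply be omitted from (5), even for a constant mapping.

**Example 4.1.** In $\mathbb R^2$, let $U=\{-1,1\}\times[0,2]$, $V=\{0\}\times[0,2]$ and $T\equiv(0,1)$. Then $\delta=1$, the P-property fails, and $Best_U(T)=\{(-1,1),(1,1)\}$. Take $x_0=(0,0)$, $G^m=G$ and $\eta_k=1/k$. For $x=(\sigma,t)\in U$ with $t<1$,
$$\Gamma(G;x,Tx)=\big(\{\sigma\}\times[\tfrac{1+t}2,2]\big)\cup\big(\{-\sigma\}\times[0,2]\big).$$
If $x_n$ is merely a point of $A_n$ nearest to $x_0$, then steps $2j-1$ and $2j$ visit both points $(\pm1,1-2^{1-j})$, however ties are broken. This sequence diverges.

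Under Rule (B), choose $x_1=(1,0)$. Then $Q_1=\{(s,t):s\ge0,\ s^2+t^2\le2\}$. This set misses the left segment, and it is never discarded because it contains $(1,1)$. Inductively, $A_n\cap Q_1=\{1\}\times[1-2^{1-n},1]$, and the lowest point of this segment lies in every entry of the list that meets the segment. Hence $x_n=(1,1-2^{1-n})\to(1,1)$.

Table 1: The first iterates in Example 4.1

| $n$ | Nearest point only | Algorithm (5) |
|---|---|---|
| 1 | $(1,\ 0)$ | $(1,\ 0)$ |
| 2 | $(-1,\ 0)$ | $(1,\ 0.5)$ |
| 3 | $(1,\ 0.5)$ | $(1,\ 0.75)$ |
| 4 | $(-1,\ 0.5)$ | $(1,\ 0.875)$ |
| 5 | $(1,\ 0.75)$ | $(1,\ 0.9375)$ |
| 6 | $(-1,\ 0.75)$ | $(1,\ 0.96875)$ |

**Example 4.2.** The following sets are weakly closed, so they may serve as $U$ and $V$ in Theorem 3.1:

- finite unions of closed convex sets;
- the vectors in $\ell^2$ with at most $s$ nonzero coordinates;
- the Hilbert–Schmidt operators on $\ell^2$ of rank at most $s$.

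For the last two, note that the nonvanishing of $s+1$ given coordinates, or of a given minor of order $s+1$, is a weakly open condition.

## 5. Conclusion

We have shown that common best proximity points of finitely many proximally closed, best proximally nonexpansive mappings, when they exist, can be approximated in norm on any weakly σ-compact pair in a Hilbert space. For weakly closed pairs, the family may be countable and the limit is nearest to $x_0$ up to a prescribed tolerance. For separable closed domains, weak σ-compactness is also necessary once solvability is required on all relatively weakly closed subsets. We do not characterize the solvability of an individual pair. Algorithm (5) requires exact nearest points of sets that may be nonconvex, and we claim no rate of convergence for it.
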